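# The Price of Bounded Envy in Explore and Exploit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards stay fixed during a round, early users explore and late users benefit, so envy accumulates. Ben-Porat, Gafni and Markovetzki asked how much welfare must be given up to keep envy bounded, and gave a guarantee for two agents and two uniform arms. We answer this question for $N$ agents, $K$ arms and arbitrary reward distributions. Suppose envy must stay below $C\ge 20$ in every round. For $K\ge N$, the worst-case ratio between the optimal and the achievable welfare is $1+\Theta(\ln N/C)$, and we give matching bounds for every $K<N$ as well. The upper bound is a reduction that makes any anonymous algorithm obey the constraint on every sample path. For identical arms with a positive continuous density, we also find the exact asymptotic loss. It is of order $1/C$ for two agents and of order $1/C^2$ for three or more, where its constant involves a Dirichlet eigenvalue.

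## 1 Introduction

A navigation app learns about today's traffic from the first drivers it routes, and later drivers benefit. Ben-Porat, Gafni and Markovetzki [1] model such systems as bandits with recurring users and *reward consistency*: every arm is realized once per round, and the agents of that round arrive one by one. They study *envy*, the largest gap between the cumulative rewards of two agents. Even under uniformly random arrival, an algorithm that ignores identities typically generates envy of order $\sqrt T$ in $T$ rounds.

This raises the question of what it costs to keep envy bounded forever. For two agents and two uniform arms, [1] shows that an envy bound of 1 is compatible with half of the gain from exploration. It states a conjecture for larger bounds and leaves more agents and other distributions open.

The general problem has two difficulties. First, there are no transfers. The only way to help a poor agent is to discover two arms with different values before she arrives. Second, the explorer receives whatever she discovers. The act that reduces envy can therefore violate the constraint.

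### 1.1 Our Contribution

We determine the worst-case *price of bounded envy* in terms of $N$, $K$ and the envy bound $C$. With $\alpha=\min\{1,K/N\}$, Theorem 1 shows that the price is
$$1+\min\Big\{\alpha(e^{x}-1),\ \frac{x}{\ln(e/\alpha)}\Big\}\qquad\text{for some } x=\Theta\Big(\frac{\ln N}{C}\Big).$$
This has three consequences.

- If $K\ge N$, constant envy costs a factor of $\Theta(\ln N)$. Envy $\Theta(\varepsilon^{-1}\ln N)$ is necessary and sufficient for a price of $1+\varepsilon$, for small $\varepsilon$.
- If $C\ge\ln N$, the price is $1+\Theta(\alpha\ln N/C)$.
- If $K\le N^{1-\gamma}$, envy $O(1/\gamma)$ already gives a price of at most $1+N^{-\gamma/2}$.

The upper bound inserts occasional *repair rounds* into an arbitrary anonymous algorithm, such as a learning algorithm. When $K\le N$, the reduction needs no knowledge of the distributions.

Section 4 turns from the worst case to a fixed instance with identical arms and finds the leading constant of the optimal loss. It also proves the conjecture of [1] for every $C\ge 3/2$.

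### 1.2 Related Work

The closest work is [1]. We use its model but none of its theorems. Envy over time and its conflict with efficiency are studied in online fair division [2, 3] and in divisible resource allocation [4, 5]. There, the planner sees a resource before assigning it. Our ratio is a price of fairness in the sense of [6]. Baek and Farias [7] divide the cost of exploration among groups in expectation, whereas our constraint holds on every path.

Several of our tools have precedents. The hyperbolic cosine potential comes from balancing games and balanced allocations [8, 9]. Lemma 1 adapts the standard comparison of maxima of tangent sequences [10]. A logarithmic slowdown caused by waiting for the slowest of many participants is known in multicast [11].

Inverse-square tradeoffs appear in power control with buffers [12], and the link between ergodic control and principal eigenvalues goes back to Holland [13]. Blanchard and Jaillet [14] relate welfare loss to the smoothness of the utility region in allocation without money.

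## 2 Model

There are $N\ge2$ agents and $K\ge 2$ arms. Each of $T$ rounds has $N$ sessions, one per agent.

**Arrival order.** The order in each round is an independent, uniformly random permutation. The subscript $(q)$ refers to the agent in session $q$.

**Arms.** In each round, arm $a$ has a value $X_a\sim\mathcal D_a$ in $[0,1]$, independently across arms and rounds. Every pull of $a$ in that round yields this value. An arm is *fresh* if it has not yet been pulled in the round. As in the tradeoff analysis of [1], the distributions do not change over time.

**Algorithms.** An algorithm chooses an arm using the history, the identity of the current agent, and its own randomness. Unless stated otherwise, it may know the distributions. It is *anonymous* if it ignores all identities. It is *explore-first* if in every round it pulls fresh arms for a while and then keeps pulling one observed arm. A *policy* is an algorithm for a single round.

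**Envy and welfare.** Let $r_i^t$ be agent $i$'s reward in round $t$, and let $R_i^t$ be her cumulative reward. The *spread* $\operatorname{sp}(\cdot)$ of a vector is its maximum minus its minimum. The envy after round $t$ is $\operatorname{sp}(R^t)$. An algorithm is *$C$-bounded* if this is at most $C$ for all $t$, almost surely.

Let $\mathrm{OPT}$ be the largest expected total reward of a policy, and define
$$W(C)=\limsup_{T\to\infty}\ \sup_{C\text{-bounded}}\ \frac1T\,\mathbb E\sum_i R_i^T,\qquad \mathrm{PoE}(N,K,C)=\sup_{\mathcal D_1,\dots,\mathcal D_K}\frac{\mathrm{OPT}}{W(C)},$$
where the last supremum is over instances with $\mathrm{OPT}>0$.

**Further notation.** Put $n=\min\{K,N\}$, $\alpha=n/N$ and $L=\ln(e/\alpha)$. For a round with reward vector $r$ and average reward $\bar r$, write $D=\operatorname{sp}(r)$ and $Y_i=r_i-\bar r$. The letter $c$ denotes positive constants that may change between occurrences. In Section 3, all constants are universal.

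**Observation 1.** *Some anonymous explore-first policy attains $\mathrm{OPT}$.*

*Proof.* Identities are independent of the arm values, so backward induction gives an anonymous optimal policy. Repeated pulls reveal nothing. We may therefore perform its fresh pulls first and use the best observed arm in all remaining sessions, which cannot lower the total reward. ∎

## 3 The Price of Bounded Envy

Let
$$f_\alpha(x)=\min\{\alpha(e^x-1),\ x/L\}.$$
By convexity, $f_\alpha(tx)\ge t f_\alpha(x)$ for $t\ge1$, and the reverse holds for $t\le1$. Constant factors can thus be absorbed into the argument.

**Theorem 1.** *There are universal $c_1,c_2>0$ such that for all $N,K\ge2$ and $C\ge20$,*
$$f_\alpha\Big(\frac{c_1\ln N}{C}\Big)\ \le\ \mathrm{PoE}(N,K,C)-1\ \le\ f_\alpha\Big(\frac{c_2\ln N}{C}\Big).$$

We prove the two inequalities in turn.

### 3.1 Upper Bound

Given an anonymous algorithm ALG, we run it in *regular* rounds and pause it in *repair* rounds. ALG sees only the regular rounds. Let $T_{\rm reg}$ and $T_{\rm rep}$ count the two types among the first $T$ rounds.

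**Theorem 2.** *Let $C\ge20$. For every anonymous ALG, repair rounds can be inserted so that:*

1. *Envy never exceeds $C$, for any arrival orders and any rewards in $[0,1]$.*
2. *For every $T$, $\mathbb E[T_{\rm rep}]\le\varepsilon\,\mathbb E[T_{\rm reg}]$ with $\varepsilon=c_2\ln N/C$. If ALG is explore-first, this holds with $\varepsilon=f_\alpha(c_2\ln N/C)$.*

*If $K\le N$, the construction does not use the distributions.*

The type of a round will be determined before it starts. Taking ALG from Observation 1 therefore gives expected welfare at least $\mathrm{OPT}\cdot\mathbb E[T_{\rm reg}]\ge T\cdot\mathrm{OPT}/(1+\varepsilon)$. This is the upper bound of Theorem 1, at every horizon.

We first describe the construction for $N\ge2^{12}$. Define
$$\theta=\frac{6\ln N}{C},\qquad \varphi(z)=\cosh\big(\theta(|z|-1)_+\big),\qquad \Phi(R)=\min_{m\in\mathbb R}\sum_i\varphi(R_i-m),$$
$$k=\min\{K,\lfloor N/2^{11}\rfloor\},\qquad \beta=\frac{8k}{N},\qquad \tau=\frac{\ln(1/\beta)}{2\theta}.$$
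Then $e^\theta\le N^{0.3}$, $\max\{2,n/2^{12}\}\le k\le n$, and $1/N\le\beta\le2^{-8}$.

The *probe set* is a set of $n$ arms whose values have the largest expected spread. Denote this expected spread by $s$. If $K\le N$, the probe set consists of all arms.

> **Algorithm 1: Probe and Compensate** (one round)
>
> 1. If $\Phi(R)\le N^2$, run the next round of ALG. Otherwise, perform Lines 2–5.
> 2. Let $m$ attain $\Phi(R)$. Give agent $i$ the weight $w_i=\varphi(R_i-m)/\Phi(R)$, and call her *light* if $w_i\le8/N$.
> 3. Draw a uniformly random list $b_1,\dots,b_k$ of distinct arms from the probe set. The first agent *probes* by pulling $b_1$.
> 4. Subsequent agents probe as long as three conditions hold: the list is not exhausted, the observed rewards have spread at most $\tau$, and the agents so far, including the current one, have total weight at most $\beta$. A light agent probes by pulling the next arm of the list. Any other agent pulls $b_1$.
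> 5. All remaining agents are *compensated*. Agent $i$ gets the worst observed arm if $R_i\ge m$, and the best observed arm otherwise.

The probing agents carry little of the potential. Whatever they discover, the compensation is strong enough to offset their movement.

**Proof of Theorem 2.** We use the following properties of $\varphi$ and a bound on the spread that an adaptive policy can create. Both are proved in Appendix A.

**Observation 2.** *For $z\in\mathbb R$ and $|y|\le1$:*

- *(a) $\varphi(z+y)\le e^{\theta|y|}\varphi(z)$.*
- *(b) $\varphi(z+y)\le\varphi(z)+y\varphi'(z)+y^2(e^\theta-1-\theta)\varphi(z)$.*
- *(c) If $yz\le0$, then $\varphi(z+y)-1\le e^{-\theta|y|}(\varphi(z)-1)$.*

**Lemma 1.** *Every policy satisfies $\mathbb E[D]\le8s$.*

In Steps 1–3, $\Phi$ and $\Phi'$ are the potentials before and after a round, and expectations are conditional on the earlier rounds.

**Step 1: Regular rounds.** Shift $m$ by the midpoint of the round's rewards. Observation 2(a) gives $\Phi'\le e^{\theta D/2}\Phi$.

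For a second bound, shift $m$ by $\bar r$ and condition on the session rewards. Since ALG is anonymous, the order is still uniform, so $\mathbb E Y_i=0$ and $\mathbb E Y_i^2\le D^2$. If ALG is explore-first, at most $n$ rewards differ from the last one, and so $\mathbb EY_i^2\le\alpha D^2$. Observation 2(b) then bounds the conditional mean of $\Phi'/\Phi$ by $1+\alpha D^2(e^\theta-1-\theta)$. By Jensen's inequality, $D^2\le D$ and Lemma 1,
$$\mathbb E\ln(\Phi'/\Phi)\le8s\min\{\theta,\ \alpha(e^\theta-1-\theta)\}.\tag{1}$$
For a general ALG, (1) holds with 1 in place of $\alpha$.

**Step 2: A repair round never increases the potential.** Put $\delta=\min\{D,\tau\}$ and $y=e^{\theta\delta/4}\in[1,\beta^{-1/8}]$. We claim that, for every order and all arm values,
$$\Phi'\le\Phi/y.\tag{2}$$
If only $b_1$ is pulled, all rewards are equal and the claim is trivial. Otherwise, the probing agents have total weight at most $\beta$.

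Let $r_-$ and $r_+$ be the lowest and highest observed rewards. We choose a reference value $\rho$ as follows.

- If $D\le\tau$, let $\rho=(r_-+r_+)/2$.
- If $D>\tau$, the last probing agent is light and found a new extreme value. Call her *exceptional*. All earlier rewards are within $\tau$ of the opposite extreme. Let $\rho\in[r_-,r_+]$ be at distance $\tau/2$ from that opposite extreme.

In both cases, every probing agent who is not exceptional has $|r_i-\rho|\le\delta/2$. Also, $\rho-r_-$ and $r_+-\rho$ both lie in $[\delta/2,1]$.

We bound $\Phi'$ using the center $m+\rho$. By Observation 2(a), the term of a probing agent grows by a factor of at most $y^2$, or $e^\theta$ if she is exceptional. A compensated agent moves in the direction of the center by an amount in $[\delta/2,1]$. By Observation 2(c), her term becomes at most $y^{-2}\varphi(R_i-m)+1-y^{-2}$. Since $\Phi>N^2$,
$$\frac{\Phi'}{\Phi}\le y^{-2}\Big[1+\beta(y^4-1)+\frac{y^2-1}{N}+\mathbb I_{D>\tau}\,\frac{8y^2e^\theta}{N}\Big].$$
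We have
$$\frac{y^2-1}{N}\le\beta(y^4-1)\le4\beta y^3(y-1)\le4\beta^{5/8}(y-1)\le\frac{y-1}{8}.$$
If $D>\tau$, then $y=\beta^{-1/8}\ge2$ and $y^2\le N^{1/4}$. The last term in the bracket is then at most $8N^{-0.45}\le(y-1)/2$. Hence the bracket is at most $y$, which proves (2).

**Step 3: A repair round makes progress.** The first $2k$ arrivals have expected total weight $\beta/4$. Fewer than $N/8$ agents are not light, so the expected number of these among the first $2k$ is at most $k/4$. By Markov's inequality, with probability at least $1/2$ the first $2k$ arrivals have weight at most $\beta$ and include at least $k$ light agents.

This event depends only on the order. When it occurs, probing stops only because the list is exhausted or the spread exceeds $\tau$. Thus
$$\delta=\min\{\tau,\operatorname{sp}(X_{b_1},\dots,X_{b_k})\}\ge\min\{\tau,1\}\operatorname{sp}(X_{b_1},\dots,X_{b_k}).$$
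Given the arm values, the list contains a best and a worst arm of the probe set with probability at least $\frac{k(k-1)}{n(n-1)}\ge2^{-25}$. Also, $\beta^2\le2^{-8}\cdot8\alpha\le\alpha/e$, so $\theta\tau\ge L/4$. By (2),
$$\mathbb E\ln(\Phi'/\Phi)\le-c\,s\min\{\theta,L\}.\tag{3}$$

**Step 4: Accounting.** Steps 1 and 2 show that $\Phi\le N^2e^{\theta/2}$ always. Since $\cosh z\ge e^z/2$, every $R_i$ is within $\frac32+\ln(2N^2)/\theta$ of the minimizer $m$. The envy is therefore at most $3+5\ln N/\theta=3+5C/6\le C$.

The potential starts at its minimum value $N$. If $s=0$, it almost surely stays there and no repair occurs. Otherwise, summing (1) and (3) gives
$$\mathbb E[T_{\rm rep}]\le O(1)\cdot\frac{\min\{\theta,\alpha(e^\theta-1-\theta)\}}{\min\{\theta,L\}}\cdot\mathbb E[T_{\rm reg}].$$
If $\theta\ge L$, the fraction is at most $f_\alpha(\theta)$, because $L\ge1$. If $\theta<L$, it is at most $\alpha(e^\theta-1)$, which by convexity is at most $e\theta/L$. In both cases it is at most $ef_\alpha(\theta)$. For a general ALG, replace $\alpha$ and $L$ by 1 to obtain $O(\theta)$.

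**Step 5: Few agents.** For $N<2^{12}$, we use a different repair procedure, which is analyzed in Appendix A.

**Proposition 1 (Reset).** *Let $N\ge2$. Let $(a,b)$ be a uniformly random ordered pair of distinct arms from a fixed set, and suppose $\nu=\mathbb E(X_a-X_b)^2>0$. From any state with envy $E$, one can reach envy at most 3 within $288NE/\nu$ rounds in expectation, without ever exceeding $E+3$. The procedure needs only the set of arms.*

Choose a set of $n$ arms that contains a pair attaining $\nu_{\max}=\max_{a\ne b}\mathbb E(X_a-X_b)^2$. Then $\nu\ge\nu_{\max}/N^2$. Run ALG until envy exceeds $C-4$, reset, and repeat. One round adds at most 1 to the envy, so the envy never exceeds $C$. If $\nu=0$, almost surely no reset occurs, so assume $\nu>0$.

Consider a regular round, and let $\mu$ be the mean of its first arm. Every arm $b$ satisfies $\mathbb E(X_b-\mu)^2\le\nu_{\max}$. At most $N$ arms are pulled, each chosen before its value is seen, so
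$$\mathbb E\|Y\|^2\le N\,\mathbb E\sum_{b\text{ pulled}}(X_b-\mu)^2\le N^2\nu_{\max}\le N^4\nu.$$

Within a stretch of regular rounds, the sum of the vectors $Y$ is a martingale. A stretch ends only when this sum has spread above $C-7\ge C/2$, and hence squared norm at least $C^2/8$. Adding the squared norms over all stretches up to time $T$, the expected number of resets is at most $8N^4\nu\,\mathbb E[T_{\rm reg}]/C^2$.

By Proposition 1, $\mathbb E[T_{\rm rep}]\le O(N^5/C)\,\mathbb E[T_{\rm reg}]$. For $N<2^{12}$ we have $f_\alpha(x)\ge cx$, so this proves the theorem for a large enough $c_2$. ∎

### 3.2 Lower Bound

**Theorem 3.** *For all $N,K\ge2$ and $C\ge1$, $\ \mathrm{PoE}(N,K,C)-1\ge f_\alpha(c_1\ln N/C)$.*

**Proof of Theorem 3.** Let every arm be Bernoulli with parameter $p=1/(n+1)$. In each round, we may draw in advance the values of the first, second, …, $n$th fresh arm to be pulled. Let $J$ be the index of the first 1, with $J=\infty$ if there is none. Then $\Pr(J=j)\ge p/e$ for $j\le n$.

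Set $B_i=1$ if agent $i$ arrives in session $J$ or later, and $B_i=0$ otherwise. Every algorithm has $r_i\le B_i$, and exploring until a 1 appears gives equality. Hence $\mathrm{OPT}=Nv$, where
$$v=\mathbb EB_1\ge\frac1N\sum_{q=1}^N\frac{p\min\{q,n\}}{2}\ge\frac14.$$
Put $\ell=v-W(C)/N$ and $x=\ln N/C$. Note that $\mathrm{PoE}-1\ge\ell$.

The key point is that nobody can move far ahead of the unluckiest agent. For every interval $I$ of rounds and every agent $i$, a $C$-bounded algorithm satisfies
$$\sum_{t\in I}r_i^t\le2C+\min_j\sum_{t\in I}B_j^t.\tag{4}$$

**Step 1: A tournament of bad luck.** Let $\Gamma(g,b)=bv-\mathbb E\min_{i\le g}\sum_{t\le b}B_i^t$. Take $g^d\le N$ agents and $d$ consecutive blocks of $b$ rounds. Before each block, split the remaining agents into groups of size $g$. From each group, keep the agent with the smallest sum of $B$ in that block, breaking ties at random.

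After any block, all agents who were kept are equally likely to be the final one, whatever has happened so far. The final agent therefore has expected sum $bv-\Gamma(g,b)$ in each block. Applying (4) to successive intervals of $db$ rounds gives
$$\ell\ge\frac{\Gamma(g,b)}{2b}\qquad\text{whenever } g^d\le N\text{ and } d\,\Gamma(g,b)\ge4C.\tag{5}$$

**Step 2: Pairs.** Using $N-z\ge\frac Nn(n-z)$,
$$p_0:=\Pr(B_1\ne B_2)\ge\frac pe\sum_{z=1}^{n-1}\frac{2z(N-z)}{N^2}\ge\frac{n-1}{3eN}\ge\frac{\alpha}{17}.$$
The sum $S=\sum_{t\le b}(B_1^t-B_2^t)$ has $\mathbb ES^2=bp_0$. If $bp_0\ge1$, it also has $\mathbb ES^4\le4(bp_0)^2$. Hölder's inequality then gives $\Gamma(2,b)=\mathbb E|S|/2\ge\sqrt{bp_0}/4$.

Take $d=\lfloor\log_2N\rfloor$, $y=\max\{1,16C/d\}$ and $b=\lceil y^2/p_0\rceil$. By (5),
$$\ell\ge\frac{p_0}{16y}\ge c\,\alpha\min\{1,x\}.\tag{6}$$

**Step 3: Large groups.** Let $g=\lfloor\min\{1/\alpha,e^{x/9}\}\rfloor$, and first suppose $g\ge300$. Call an agent *unlucky* in a round if $J<\infty$ and $B_i=0$. Then $\Gamma(g,b)$ is the expected maximum number of unlucky rounds in a group, minus the expected number for one agent.

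A given agent is unlucky with probability at most $\alpha$. Since $g\alpha\le1$, some member of a given group is unlucky with probability at least
$$\frac pe\sum_{z<n}\frac{gz}{2N}\ge\frac{g\alpha}{33}.$$
For $b=\lceil33/(g\alpha)\rceil\le34/(g\alpha)$, it follows that $\Gamma(g,b)\ge1-e^{-1}-34/g\ge\frac12$. With $d=\lceil8C\rceil\le9C$, inequality (5) yields $\ell\ge g\alpha/136$. Hence
$$\ell\ge c\min\{1,\ \alpha(e^{x/9}-1)\}.\tag{7}$$
If $g<300$, then $\alpha>1/300$ or $e^{x/9}<300$. In either case (7) follows from (6).

**Step 4: Long runs of bad luck.** In each round, the first $Z=\min\{J-1,n\}$ arrivals have $B_i=0$. Since $\Pr(Z\le z)\le(z+1)p$, the variable $Z$ stochastically dominates the uniform distribution on $\{0,\dots,n\}$.

Divide time into epochs. All agents start an epoch as *survivors*. An agent remains a survivor while she is among the first $Z$ arrivals in every round. The epoch ends when no survivors remain. Epoch lengths are i.i.d., with mean at most $1/p$. By (4), every agent earns at most $2C+1$ in an epoch.

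Suppose a round reduces $M$ survivors to $M'$. By Vandermonde's identity,
$$\mathbb E\Big[\frac{M+1}{M'+1}\,\Big|\,Z=z\Big]=\binom Nz^{-1}\sum_{j\ge0}\binom{M+1}{j+1}\binom{N-M}{z-j}\le\frac{N+1}{z+1}.$$
By Jensen's inequality and $(n+1)!\ge((n+1)/e)^{n+1}$, the expected decrease of $\ln(M+1)$ is at most
$$\frac1{n+1}\sum_{z=0}^n\ln\frac{N+1}{z+1}\le\ln\frac{e(N+1)}{n+1}\le L.$$
Optional stopping shows that the mean epoch length is at least $\ln N/L$. The elementary renewal theorem gives $W(C)/N\le(2C+1)L/\ln N$, and therefore
$$\mathrm{PoE}\ge\frac{x}{12L}.\tag{8}$$

If $\alpha(e^{x/9}-1)\le1$, the theorem follows from (7). Otherwise, (7) gives $\mathrm{PoE}-1\ge c$. Then $\mathrm{PoE}-1\ge\frac c{1+c}\mathrm{PoE}$, and the theorem follows from (8). ∎

This completes the proof of Theorem 1.

## 4 Extension: The Exact Frontier for Identical Arms

We now fix $N$ and $K$ and let $C\to\infty$. All arms have the same distribution $F$, with mean $\mu$ and a density that is continuous and positive on $(0,1)$. Constants may depend on the instance.

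### 4.1 Two Agents versus Three or More

Put $I(x)=\mathbb E(X-x)_+$ and $A_q(x)=\mu-x+(N-q)I(x)$. Each $A_q$ is strictly decreasing, and the roots satisfy $1>x_2>\dots>x_N=\mu$.

Let $\pi^*$ be the following policy. In session $q\ge2$, it pulls a fresh arm if one exists and the best observed value is below $x_q$. Otherwise, it pulls the best observed arm. Appendix B shows that $\pi^*$ is optimal. Let $\sigma^2=\frac12\operatorname{Var}(r_1-r_2)>0$ under $\pi^*$, and define
$$\kappa=\sum_{q=2}^{n}\frac{(q-1)F(x_q)^{q-2}F'(x_q)\,I(x_q)^2}{|A_q'(x_q)|}\cdot\frac{(N-q)(N-q+1)}{N-1}.$$
This constant is positive exactly when $N\ge3$.

Finally, let $H=\{x\in\mathbb R^N:\sum_ix_i=0\}$ and $P=\{x\in H:\operatorname{sp}(x)\le1\}$. Let $\Lambda_N$ be the smallest Dirichlet eigenvalue of $-\Delta$ on the interior of $P$. For $N=3$, $P$ is a regular hexagon.

**Theorem 4.** *As $C\to\infty$,*
$$\mathrm{OPT}-W(C)\sim\begin{cases}\sigma^2/C,&N=2,\\[3pt] \dfrac{\sigma^4\Lambda_N}{2\kappa\,C^2},&N\ge3.\end{cases}$$

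With two agents, the only available correction is to lower the second agent's reward. With three, the decision to explore trades the explorer's reward against that of a later agent. Near the threshold this trade costs almost no welfare.

**Proof of Theorem 4.** For a policy $\pi$, which may use identities, let $\operatorname{loss}(\pi)=\mathrm{OPT}-\mathbb E_\pi\sum_ir_i$. For $\lambda\in H$, let
$$G(\lambda)=\max_\pi\{\lambda\cdot\mathbb E_\pi Y-\operatorname{loss}(\pi)\}.$$
Appendix B proves the following.

**Proposition 2.** *(a) $G(\lambda)=(\kappa/2+o(1))\|\lambda\|^2$ as $\lambda\to0$. (b) As $\operatorname{loss}(\pi)\to0$, the matrix $\mathbb E_\pi[YY^\top]$ tends to $\sigma^2$ times the identity on $H$.*

We use standard facts about the smallest Dirichlet eigenvalue [15, Ch. 6]. It decreases when the domain grows, and scales by $t^{-2}$ under dilation by $t$. On a bounded connected domain, its eigenfunction is smooth and positive inside. If the boundary is smooth, the eigenfunction is smooth up to the boundary and has nonzero gradient there.

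Assume $N\ge3$; the case $N=2$ is in Appendix B. The *state* is the projection $x$ of $R/C$ onto $H$, so the constraint is $x\in P$. For a function $h$, put
$$\Psi(x,\pi)=\operatorname{loss}(\pi)+\mathbb E_\pi h(x+Y/C)-h(x).$$
Summed over rounds, $\Psi$ gives the expected total loss plus the expected change in $h$. With $\lambda=-\nabla h(x)/C$, Taylor's theorem gives
$$\Psi=\operatorname{loss}(\pi)-\lambda\cdot\mathbb E_\pi Y+\frac{\mathbb E_\pi[Y^\top\nabla^2h(x)\,Y]}{2C^2}+O(C^{-3}),\tag{9}$$
uniformly on compact sets near which $h$ is smooth. We will take $h=\sigma^2g/\kappa$ for a suitable function $g$, so that
$$-\frac\kappa2\|\nabla h\|^2+\frac{\sigma^2}2\Delta h=\frac{\sigma^4}{2\kappa}\big(\Delta g-\|\nabla g\|^2\big).\tag{10}$$

**Step 1: Lower bound on the loss.** Let $\psi$ be the principal eigenfunction of $(1+\varepsilon)P$, and let $g=-\ln\psi$. Then $\Delta g-\|\nabla g\|^2=\Lambda_N/(1+\varepsilon)^2$.

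If $\operatorname{loss}(\pi)\ge C^{-1/2}$, then $\Psi\ge C^{-1/2}-O(1/C)$. Otherwise, bound the first two terms of (9) below by $-G(\lambda)$, and apply Proposition 2 and (10). In both cases, uniformly on $P$,
$$\Psi\ge\frac{\sigma^4\Lambda_N-o(1)}{2\kappa(1+\varepsilon)^2C^2}.$$
Since $h$ is bounded on $P$, this bounds the long-run loss of every $C$-bounded algorithm from below.

**Step 2: A barrier.** Take a smooth connected domain $\Omega\supset(1-\varepsilon)P$ whose closure lies in the interior of $P$. Let $\psi$ now be its principal eigenfunction, with eigenvalue $\Lambda\le\Lambda_N/(1-\varepsilon)^2$. Choose $\psi_0>0$ such that, on $\{\psi\le\psi_0\}$, $\|\nabla\psi\|$ is bounded away from zero and $\varepsilon\|\nabla\psi\|^2\ge\Lambda\psi^2$.

Put $p=1+\varepsilon$, $u=\varepsilon(\psi_0/\psi)^p$ and $g=u-p\ln\psi$. Differentiation gives $\nabla g=-p(1+u)\nabla\psi/\psi$ and
$$\Delta g-\|\nabla g\|^2=p\Lambda(1+u)-p\big(\varepsilon(1+u)+pu^2\big)\frac{\|\nabla\psi\|^2}{\psi^2}\le p^2\Lambda.\tag{11}$$
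Indeed, the middle expression is nonpositive where $\psi\le\psi_0$, and $u\le\varepsilon$ elsewhere.

**Step 3: The algorithm.** Fix $\gamma\in(1/p,1)$. When $\psi(x)\ge C^{-\gamma}$, play a policy attaining $G(\lambda)$. Otherwise, perform the reset of Proposition 1. A round moves the state by $O(1/C)=o(C^{-\gamma})$, so the state stays in $\Omega$ between resets. For large $C$, the algorithm is therefore $C$-bounded.

Consider the layer $C^{-\gamma}\le\psi\le\psi_1$, where $\psi_1\le\psi_0$ will be chosen shortly. There $\|\lambda\|\ge c(1+u)/(C\psi)$, and the Hessian of $h$ along a step is $O((1+u)/\psi^2)$. Hence
$$\Psi\le-G(\lambda)+O\Big(\frac{\|\lambda\|}{C\psi}\Big),\qquad \frac1{C\psi}\le\min\Big\{\frac{\|\lambda\|}{c(1+u)},\ C^{\gamma-1}\Big\},$$
with constants independent of $\psi_1$. Convexity of $G$ and Proposition 2(a) give $G(\lambda)\ge c\|\lambda\|\min\{\|\lambda\|,1\}$. Choosing $\psi_1$ small makes $u$ large, so $\Psi\le0$ throughout the layer for large $C$.

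On the compact set $\{\psi\ge\psi_1\}$ we have $\|\lambda\|=O(1/C)$. Since $G\ge0$, the chosen policy has loss $O(1/C)$. Proposition 2 and (9)–(11) then give
$$\Psi\le\frac{\sigma^4p^2\Lambda+o(1)}{2\kappa C^2}.\tag{12}$$

Finally, charge $\mathrm{OPT}$ for each round of a reset. A reset costs $O(C)$ in expectation and lowers $h$ from at least $cC^{p\gamma}$ to $O(1)$. Since $p\gamma>1$, this drop pays for it. As $h$ is bounded below, the long-run loss is at most the right side of (12). Letting $\varepsilon\to0$ completes the proof. ∎

### 4.2 The EFC Algorithm

Consider two agents and two uniform arms. The algorithm EFC of [1] gives the first agent the first arm. It gives the second agent the other arm if the first reward is at most $1/2$ and no outcome can push envy above $C$. Otherwise, it repeats the first arm.

Here $\mathrm{OPT}=9/8$, and [1, Conjecture 1] asserts that EFC loses at most $1/(16C)$ per round for $C\ge1$. Appendix B proves the following.

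**Proposition 3.** *For $C\ge3/2$, the expected welfare of EFC in every round is at least $\frac98-\frac1{16C}$.*

In this instance $2\sigma^2=\mathbb E[(X_1-X_2)^2\,\mathbb I_{X_1<1/2}]=1/12$. By Theorem 4, the best possible loss is $(1+o(1))/(24C)$, two thirds of the conjectured guarantee.

## 5 Discussion and Future Work

Bounded envy ties every agent to the unluckiest one. Theorem 1 shows that, in the worst case and up to constants, this effect accounts for the entire cost.

Some lower limit on $C$ is necessary. For $C<1$ and Bernoulli$(p)$ arms, every agent must receive the first agent's reward. For $K\ge N$, the ratio then tends to $(N+1)/2$ as $p\to0$. We have not determined the price for $1\le C<20$, nor proved the conjecture of [1] for $C<3/2$. Our universal constants are large, and we did not optimize them. Extending the results to distributions that change over time, or to agents who skip rounds, also remains open.

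## A Omitted Proofs from Section 3

**Proof of Observation 2.** Part (a) follows from $|\varphi'|\le\theta\varphi$.

For (b), $\varphi'$ is locally Lipschitz and $\varphi''\le\theta^2\varphi$ almost everywhere. By (a), the Taylor remainder is at most
$$\varphi(z)\int_0^{|y|}(|y|-t)\theta^2e^{\theta t}\,dt=\varphi(z)\big(e^{\theta|y|}-1-\theta|y|\big)\le y^2(e^\theta-1-\theta)\varphi(z).$$

For (c), assume by symmetry that $z\ge0\ge y$. If $z+y\le1$, then $|z+y|\le1$ and the left side is zero. Otherwise, use $\varphi'\ge\theta(\varphi-1)$ on $(1,\infty)$. ∎

**Proof of Lemma 1.** Condition on the order and on the policy's randomness. Let $a$ be the first arm and $S$ the set of pulled arms. Let $X'$ be an independent copy of $X$. Then
$$D\le2|X_a-X'_a|+2\max_{b\in S\setminus\{a\}}|X_b-X'_a|,$$
where an empty maximum is zero. The triangle inequality through any other arm gives $\mathbb E|X_a-X'_a|\le2s$.

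Fix $t>0$, and reveal the pairs $(X_b,X'_b)$ in the order in which the policy pulls fresh arms. Consider the first $b\ne a$ for which at least one member of the pair is farther than $t$ from $X'_a$. Given everything revealed earlier, the two members are i.i.d. Thus $X'_b$ is such a member with conditional probability at least $1/2$. Integrating over $t$,
$$\mathbb E\max_{b\in S\setminus\{a\}}|X_b-X'_a|\le2\,\mathbb E\max_{b\in S}|X'_b-X'_a|\le2s.$$
The last step holds because $|S|\le n$ and $S$ is independent of $X'$. Hence $\mathbb ED\le8s$. ∎

**Proof of Proposition 1.** While envy exceeds 3, pick a poorest agent $j$ and *lift* her as follows. Draw a counter $Z_0$ uniformly from $[2,3]$, and set $Z=Z_0$. In each round, draw a new pair $(a,b)$ and give arm $a$ to every agent other than $j$.

- If $j$ is not first and $X_a\le Z$, give her $b$ and replace $Z$ by $Z-X_a+X_b$.
- Otherwise, give her $a$.

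The lift ends when $Z>4$.

The counter stays in $[0,5]$, and $Z-Z_0$ is $j$'s gain relative to everyone else. This gain stays in $[-3,3]$ and ends in $(1,3]$. Thus $j$ never passes the richest agent. Envy rises by at most 3 during a lift, and is no larger at its end than at its start. Each lift lowers $\sum_i(\max R-R_i)$ by more than 1, so there are at most $NE$ lifts.

It remains to bound the length of a lift. The counter may nearly freeze close to zero, and we handle this by reversibility. The pair $(X_a,X_b)$ is exchangeable. The map $(z,x,y)\mapsto(z-x+y,\,y,\,x)$ therefore preserves the product of Lebesgue measure and the law of this pair. It also preserves the condition $x\le z$.

Hence the counter's transition kernel $Q$, killed on leaving $[0,4]$, is symmetric with respect to Lebesgue measure. The expected length of a lift is
$$\sum_{t\ge0}\langle\mathbb I_{[2,3]},Q^t1\rangle=\sum_{t\ge0}\langle Q^t\mathbb I_{[2,3]},1\rangle\le4\sup_z\mathbb E_z[\text{number of visits to }[2,3]].$$

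On $[1,4]$ the condition $X_a\le Z$ always holds. There the counter is a symmetric random walk with steps in $[-1,1]$ and variance at least $\nu/2$. Start it anywhere in $[2,3]$. By optional stopping, it leaves $[1,4]$ within $18/\nu$ rounds in expectation, and does so at the top with probability at least $1/4$. The expected number of visits is thus at most $72/\nu$, and a lift takes at most $288/\nu$ rounds in expectation. ∎

## B Omitted Proofs from Section 4

**Optimality of $\pi^*$.** Pulling an observed arm other than the best one is dominated. Suppose that in session $q\ge2$ the best observed value is $x$ and a fresh arm remains. Consider the advantage of exploring over pulling the best observed arm, with optimal play afterwards. We use backward induction, with $x_{N+1}=0$.

If $x\ge x_{q+1}$, neither choice is followed by exploration, and the advantage is exactly $A_q(x)$. If $x<x_{q+1}$, a policy that does not explore now explores in the next session. Swapping these two actions reaches the same state and gains $I(x)\ge I(x_2)>0$.

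Thus $\pi^*$ is optimal, and the absolute value of the advantage is at least $c|x-x_q|$. ∎

**Proof of Proposition 2.** The *gap* of an action is the optimal expected remaining reward minus the best expected remaining reward when that action is taken. By telescoping, the suboptimality of a policy equals the expected sum of the gaps of its actions.

(a) Weight agent $i$'s reward by $1+\lambda_i$. The optimal weighted welfare is $\mathrm{OPT}+G(\lambda)$, while $\pi^*$ earns $\mathrm{OPT}$. Hence $G(\lambda)$ is the expected sum of the weighted gaps of $\pi^*$.

For small $\lambda$ the weights are positive, and they change each action value by $O(\|\lambda\|)$. The optimal action in session $q$ can therefore change only when $|x-x_q|=O(\|\lambda\|)$. In that window, no later exploration is optimal, because the thresholds are distinct. The weighted advantage of exploring is then
$$(1+\lambda_{(q)})(\mu-x)+I(x)\sum_{w>q}(1+\lambda_{(w)})=A_q(x)+\xi_q+O(\|\lambda\|^2),$$
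where $\xi_q=I(x_q)\sum_{w>q}(\lambda_{(w)}-\lambda_{(q)})$. Here we used $A_q(x_q)=0$.

Under $\pi^*$, a best value near $x_q$ means that every earlier session explored if it could. A choice therefore remains only for $q\le n$. For these $q$, the best value is independent of the order and has density $(q-1)F^{q-2}F'$ near $x_q$. Integrate the weighted gap over the values of $x$ at which $\pi^*$ makes the wrong choice. Given the order, the result is
$$(q-1)F(x_q)^{q-2}F'(x_q)\,\frac{\xi_q^2}{2|A_q'(x_q)|}+o(\|\lambda\|^2).$$

For $z,\lambda\in H$ and a uniform order, $\mathbb E(\sum_wz_w\lambda_{(w)})^2=\|z\|^2\|\lambda\|^2/(N-1)$. Thus
$$\mathbb E\xi_q^2=I(x_q)^2\,\frac{(N-q)(N-q+1)}{N-1}\,\|\lambda\|^2.$$
Summing over $q$ proves (a).

(b) Couple $\pi$ and $\pi^*$ using the same order and the same sequence of fresh values, treating all fresh arms as one action. Let $\zeta$ be the smallest unweighted gap of an alternative action along the trajectory of $\pi^*$. Since $F$ is continuous, $\zeta>0$ almost surely.

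At the first disagreement, $\pi$ incurs a gap of at least $\zeta$. For every $t>0$, the probability of a disagreement is therefore at most $\Pr(\zeta\le t)+\operatorname{loss}(\pi)/t$, so it tends to zero with the loss. Finally, $Y$ is bounded, and under $\pi^*$ it is exchangeable. Its second-moment matrix under $\pi^*$ is thus $\sigma^2$ times the identity on $H$. ∎

**Proof of Theorem 4 for $N=2$.** Use the unscaled state $S=R_1-R_2$, and again let $\Psi$ be the loss plus the expected change in $h(S)$.

Given the order, no policy gives either agent a higher expected reward than $\pi^*$ does. Hence $|\mathbb E_\pi(r_1-r_2)|\le\operatorname{loss}(\pi)$. For $h(S)=S^2/(2(1+\varepsilon)C)$ and $|S|\le C$, this yields
$$\Psi\ge\frac{\varepsilon\operatorname{loss}(\pi)}{1+\varepsilon}+\frac{\mathbb E_\pi(r_1-r_2)^2}{2(1+\varepsilon)C}\ge\frac{\sigma^2-o(1)}{(1+\varepsilon)C}.$$
The last step is immediate if $\operatorname{loss}(\pi)\ge C^{-1/2}$, and follows from Proposition 2(b) otherwise. This proves the lower bound on the loss.

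For the upper bound, put $B=C-\sqrt C$ and proceed as follows.

- If $|S|\le B$, play $\pi^*$.
- If $B<|S|\le C-4$, play $\pi^*$, except that the richer agent gets the first arm again when she arrives second.
- If $|S|>C-4$, reset.

This algorithm is $C$-bounded. In the middle range, the loss is $d=\frac12\mathbb E(\mu-X)_+>0$, and $|S|$ has drift $-d$. For a small constant $\gamma>0$, the quantity $e^{\gamma|S|}$ therefore does not increase in expectation there.

Take $h(S)=S^2/(2B)+C^2e^{\gamma(|S|-C)}$. Outside resets, $\mathbb E(r_1-r_2)^2\le2\sigma^2$, and so $\Psi\le\sigma^2/B+O(C^2e^{-\gamma\sqrt C})$. A reset costs $O(C)$ in expectation and lowers $h$ by at least $cC^2$. The long-run loss is thus at most $(\sigma^2+o(1))/C$. ∎

**Proof of Proposition 3.** Let $S=R_1-R_2$. With probability $1/2$, the first reward exceeds $1/2$ and $S$ does not move. Otherwise, put $u=X_1-\frac12$ if agent 1 is first, and $u=\frac12-X_1$ if she is second. Then $u$ is uniform on $[-\frac12,\frac12]$.

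If $|S+u|\le C-\frac12$, EFC explores, and the new state is $S+u+u'$ for an independent copy $u'$ of $u$. If not, the state stays put and the expected loss is $|u|$. The loss in state $S$ is therefore
$$\ell(S)=\frac12\int_{-1/2}^{1/2}|u|\,\mathbb I_{|S+u|>C-1/2}\,du.$$
This function is even and nondecreasing in $|S|$. Its average over $[-C,C]$ is $1/(16C)$.

Write $\bar g(z)=\int_{z-1/2}^{z+1/2}g$ and $U(S)=[S-\frac12,S+\frac12]\cap[\frac12-C,C-\frac12]$. The transition operator is
$$Qg(S)=g(S)+\frac12\int_{U(S)}\big(\bar g(z)-g(S)\big)\,dz.$$
Its jump density $\frac12|U(S)\cap U(S')|$ is symmetric, so $Q$ preserves averages over $[-C,C]$.

We claim that $Q$ also preserves the class of bounded even functions that are nondecreasing in $|S|$. On $[0,C-1]$, we have $Qg=(g+\bar{\bar g})/2$, and the averaging $g\mapsto\bar g$ preserves the class. For $C-1\le S<S'\le C$,
$$Qg(S')-Qg(S)=\Big(1-\frac{C-S'}2\Big)\big(g(S')-g(S)\big)-\frac12\int_{S-1/2}^{S'-1/2}\big(\bar g(z)-g(S)\big)\,dz.$$
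Since $C\ge3/2$, every $z$ in the integral is nonnegative, so $\bar g(z)\le g(z+\frac12)\le g(S')$. The difference is therefore at least $(1-\frac{C-S}2)(g(S')-g(S))\ge0$, which proves the claim.

Consequently, $Q^t\ell$ attains its minimum at 0. The expected loss in round $t+1$ is $Q^t\ell(0)$, which is at most the average $1/(16C)$. ∎
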